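\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{thmtools}
\usepackage{thm-restate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Splitting the Error: A Short Proof that Decomposed Feedback Reduces Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Splitting the Error}
\institute{}
\maketitle

\begin{abstract}
When an unknown function is a weighted sum of independent Gaussian processes (GPs) and each summand is observed, a learner can regress either the sum or the individual summands. The main theorem of Wang, Wilder, Suen, Dilkina and Tambe says that the second choice never has larger posterior variance. Their proof rests on two matrix formulas and the joint convexity of the matrix-fractional function. We prove the theorem by completing one square and adding the variances of independent errors. The argument also covers vanishing weights and gives the exact difference between the two variances. We then give a short proof of their regret bound for decomposed GP-UCB, with the same constants. For non-linear decompositions, we show that their stated regret bound omits a factor depending on the number of components, and we recover that bound for a modified selection rule.

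\keywords{Decomposed feedback \and GP regression \and Linear prediction \and D-GPUCB}
\end{abstract}

\section{Introduction}

A quantity of interest is often a total whose parts can be measured. A health agency, for example, may care about the total number of infections while recording them by age group. Wang et al.~\cite{wang} call such measurements \emph{decomposed feedback}. They fit one GP to each part and combine the results. Their key theorem \cite[Theorem~1]{wang} states that the resulting variance is at most that of a single GP fitted to the total. They also build a bandit algorithm, D-GPUCB, on this regression.

In this paper, we prove the variance theorem by looking at the error of the single GP. Its prediction is linear in the data, so its error is a sum of independent terms, one for each part. Each term is the error of some linear predictor for that part, and no linear predictor does better than that part's own regression. Adding the variances finishes the proof.

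Our first contribution is this proof, which also identifies the gap and the case of equality (Theorem~\ref{thm:variance}). Our second is a condensed proof of the D-GPUCB regret bound (Theorem~\ref{thm:regret}). Finally, we show that the non-linear bound \cite[Theorem~3]{wang} is false as stated (Proposition~\ref{prop:counter}) and give two corrections (Theorem~\ref{thm:general}). The variance proof is independent of the later results, and no result of \cite{wang} is assumed anywhere.

\subsection{Additional Related Works}

The ingredients of our proof are classical. Lemma~\ref{lem:square} is the least-squares property of the GP mean, or equivalently the description of a Schur complement as a minimum. Comparing a minimum of sums with a sum of minima is the standard way to show that Schur complements are superadditive \cite{anderson,limathias}. This is the closest earlier argument, and our contribution is to apply it directly to the errors of the two regressions. Analogous comparisons, with conditions for equality, are known for forecasts of aggregated time series \cite{rose,lutkepohl}. In Bayesian optimization, Bardou et al.~\cite{bardou} use decomposed outputs and refer to \cite{wang} for the variance reduction.

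Our regret analysis, like that of \cite{wang}, adapts Srinivas et al.~\cite{srinivas}. The union bound and Lemma~\ref{lem:gain} are theirs. We merge their confidence and optimism steps into a single tail bound. Optimization of non-linear compositions of GPs was studied by Astudillo and Frazier \cite{astudillo}, and Gaussian concentration has been used for GP bandits with several outputs, for instance in \cite{huang}.

\section{Preliminaries}

\subsection{Gaussian Process Regression}

Let $f\sim GP(0,k)$ on a set $\X$, and fix inputs $x_1,\dots,x_T$, not necessarily distinct. We observe the vector $y$ with entries $y_t=f(x_t)+\epsilon_t$, where the noises are centered Gaussians, independent of each other and of $f$. Fix a test point $x$, and put
\[
K=\Cov(y)=[k(x_s,x_t)]_{s,t}+\mathrm{diag}(\Var\epsilon_t),\qquad
\kappa=\Cov(y,f(x))=[k(x_t,x)]_t .
\]
GP regression \cite{rasmussen} solves $Kw=\kappa$ and returns the mean and variance
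\begin{equation}\label{eq:gp}
\mu_T(x)=w^\top y,\qquad \sigma_T^2(x)=k(x,x)-\|w\|_K^2,
\end{equation}
where $\|a\|_K^2=a^\top Ka\ge0$. For invertible $K$, this is the usual variance $k(x,x)-\kappa^\top K^{-1}\kappa$.\footnote{Singular $K$ is also allowed. If $Kv=0$, then $v^\top y=0$ almost surely, so $v^\top\kappa=0$. Thus $Kw=\kappa$ has a solution, and all solutions have the same value of $\|w\|_K$.}

\section{Decomposition}

\subsection{Function Decomposition}

Let $f_j\sim GP(0,k_j)$ for $j=1,\dots,J$. Sampling at $x_t$ reveals every value $y_{j,t}=f_j(x_t)+\epsilon_{j,t}$, with centered Gaussian noises of known variances. All the functions and noises are independent, as is implicit in the composed kernel and noise variance of \cite{wang}. We write $y_j,K_j,\kappa_j,w_j,\mu_{j,T},\sigma_{j,T}^2$ for the objects in the regression of $f_j$ on its own observations.

\begin{definition}[Linear Decomposition]\label{def:linear}
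The target is $f(x)=\sum_j g_j(x)f_j(x)$, with known real functions $g_j$. For finite $\X$, set $B_j=\max_x|g_j(x)|$.
\end{definition}

\begin{definition}[General Decomposition]\label{def:general}
The target is $f(x)=g(f_1(x),\dots,f_J(x))$, with a known differentiable $g:\R^J\to\R$ satisfying $|\partial_jg|\le B_j$.
\end{definition}

\subsection{Bandit Problem with Decomposed Feedback}

For the bandit results only, we assume as in \cite{wang} that $\X$ is finite, that $k_j(x,x)\le1$, and that every $\epsilon_{j,t}$ has variance $\sigma^2>0$. The learner chooses $x_t$ from the earlier observations, breaking ties by a fixed rule. Its regret in round $t$ is $r_t=\max_xf(x)-f(x_t)$, and $R_T=\sum_{t\le T}r_t$.

\section{Decomposed GP Regression}

Under Definition~\ref{def:linear}, there are two ways to estimate $f(x)$. \emph{Standard regression} applies \eqref{eq:gp} to $f$, whose kernel is $\sum_jg_j(x)k_j(x,x')g_j(x')$, and to the combined observations
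\[
y=\sum\nolimits_jD_jy_j,\qquad D_j=\mathrm{diag}\big(g_j(x_1),\dots,g_j(x_T)\big).
\]
We call its weight vector $w$ and its variance $\sigma^2_{T,\mathrm{entire}}(x)$. \emph{Decomposed regression} \cite[Algorithm~1]{wang} returns
\[
\mu_{T,\mathrm{decomp}}(x)=\sum\nolimits_jg_j(x)\mu_{j,T}(x),\qquad
\sigma^2_{T,\mathrm{decomp}}(x)=\sum\nolimits_jg_j(x)^2\sigma_{j,T}^2(x).
\]
To compare them, we need one identity about an ordinary GP regression. All proofs are collected in the Appendix.

\begin{restatable}{lemma}{squareLemma}\label{lem:square}
In the setting of \eqref{eq:gp}, for all $c\in\R$ and $a\in\R^T$,
\[
\Var\big(cf(x)-a^\top y\big)=c^2\sigma_T^2(x)+\|a-cw\|_K^2 .
\]
\end{restatable}

\begin{restatable}{theorem}{varianceTheorem}\label{thm:variance}
For all inputs $x_1,\dots,x_T$ and every $x\in\X$, we have $\sigma^2_{T,\mathrm{decomp}}(x)\le\sigma^2_{T,\mathrm{entire}}(x)$. Precisely,
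\[
\sigma^2_{T,\mathrm{entire}}(x)=\sigma^2_{T,\mathrm{decomp}}(x)+\sum\nolimits_j\|D_jw-g_j(x)w_j\|_{K_j}^2 .
\]
\end{restatable}

The inequality is Theorem~1 of \cite{wang}. Both variances are functions of the inputs alone, so it also holds for inputs that were chosen adaptively.

Intuitively, standard regression has one weight vector to serve all components. It applies $D_jw$ to the data of component $j$, whose best weights are $g_j(x)w_j$, and pays for each mismatch. If the noise variances are positive, then every $K_j$ is positive definite, and equality holds exactly when $D_jw=g_j(x)w_j$ for all $j$.

\subsection{Comparison with Earlier Proofs}

The proof in \cite{wang} first derives a matrix formula for each variance. It then quotes the joint convexity of $(M,z)\mapsto z^\top M^{-1}z$ and applies Jensen's inequality. We use none of these steps. That proof also inverts each $D_j$, so as written it needs all weights $g_j(x_t)$ to be non-zero. Ours has no such restriction.

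The other natural proof is the folklore argument that conditioning on more data reduces variance. To apply it, one must identify \eqref{eq:gp} with a conditional variance, show that the $J$ separate regressions combine into the posterior given all $JT$ observations, and use the law of total variance together with the fact that Gaussian conditional variances are not random. Its version with orthogonal projections still has to identify the joint regression. Our proof involves no conditioning and never considers the joint regression. It uses only second moments, so it holds for arbitrary mutually uncorrelated components.

\section{Decomposed GP-UCB Algorithm}

We now turn to the regret bounds. Fix $\delta\in(0,1)$ and put
\[
\beta_t=2\log\frac{|\X|t^2\pi^2}{6\delta},\qquad C_1=\frac{8}{\log(1+\sigma^{-2})}.
\]

\subsection{Information Gain}

The maximum information gain of component $j$ is $\gamma_{j,T}=\max\frac12\log\det(\sigma^{-2}K_j)$, where the maximum is over all sequences $x_1,\dots,x_T$ in $\X$. Recall that $K_j$ includes the noise. This quantity controls the variances met along any sequence.

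\begin{restatable}{lemma}{gainLemma}\label{lem:gain}
For all $j$ and all $x_1,\dots,x_T$, we have $4\sum_{t\le T}\sigma_{j,t-1}^2(x_t)\le C_1\gamma_{j,T}$.
\end{restatable}

\subsection{Linear Decomposition and No-Regret Property}

D-GPUCB \cite[Algorithm~2]{wang} chooses $x_t$ to maximize
\[
\mu_{t-1,\mathrm{decomp}}(x)+\sqrt{\beta_t}\,\sigma_{t-1,\mathrm{decomp}}(x).
\]
The following is Theorem~2 of \cite{wang}.

\begin{restatable}{theorem}{regretTheorem}\label{thm:regret}
Under Definition~\ref{def:linear}, D-GPUCB satisfies
\[
\Pr\Big\{R_T\le\sqrt{C_1T\beta_T\sum\nolimits_jB_j^2\gamma_{j,T}}\ \ \forall T\ge1\Big\}\ge1-\delta .
\]
\end{restatable}

The idea is to bound the difference $f(x)-f(x_t)$ directly. Uncertainty at $x$ can increase the spread of this difference, but the selection rule forces its mean down by a matching amount. Only the uncertainty at $x_t$ remains.

\subsection{General Decomposition and No-Regret Property}

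Under Definition~\ref{def:general}, put $s_t(x)^2=\sum_jB_j^2\sigma_{j,t}^2(x)$ and $\beta_t'=\beta_t+2\log J$. Generalized D-GPUCB \cite[Algorithm~3]{wang} chooses $x_t$ to maximize
\begin{equation}\label{eq:general}
g\big(\mu_{1,t-1}(x),\dots,\mu_{J,t-1}(x)\big)+\sqrt{J\beta_t'}\;s_{t-1}(x).
\end{equation}
Theorem~3 of \cite{wang} asserts for this rule the bound of Theorem~\ref{thm:regret}, with $\beta_T'$ in place of $\beta_T$. Its proof does not carry the factor $J$ in \eqref{eq:general} through to the conclusion, and the conclusion can fail.

\begin{restatable}{proposition}{counterProposition}\label{prop:counter}
For every $\delta\in(0,1/2)$, there are an instance with $|\X|=2$ and a time $T$ for which rule \eqref{eq:general} has $R_T>\sqrt{C_1T\beta_T'\sum_jB_j^2\gamma_{j,T}}$ with probability greater than $\delta$.
\end{restatable}

One can correct either the bound or the rule.

\begin{restatable}{theorem}{generalTheorem}\label{thm:general}
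Assume Definition~\ref{def:general}.
\begin{enumerate}
\item[(i)] Rule \eqref{eq:general} satisfies the bound of Theorem~\ref{thm:regret} with $J\beta_T'$ in place of $\beta_T$.
\item[(ii)] Let $m_{t-1}(x)$ be the posterior mean of $f(x)$ after $t-1$ rounds. The rule that maximizes $m_{t-1}(x)+\sqrt{\beta_t}\,s_{t-1}(x)$ satisfies the bound of Theorem~\ref{thm:regret} unchanged.
\end{enumerate}
\end{restatable}

Part (i) shows that the rate claimed in \cite{wang} is unaffected when $J$ is fixed. Since $\beta_T\le\beta_T'$, part (ii) attains the bound claimed there for every $J$. Its cost is that evaluating $m_{t-1}(x)$ requires a $J$-dimensional Gaussian integral.

\section{Conclusions}

The variance theorem for decomposed feedback follows from a completed square and the additivity of variance. The gain is the total squared mismatch between the shared regression weights and the best weights of each component. The linear regret bound follows from one Gaussian tail estimate and one determinant calculation. The same regret bound holds for non-linear decompositions once the selection rule is centered at the posterior mean.

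\begin{thebibliography}{11}

\bibitem{anderson}
Anderson, W.N.: Shorted operators. SIAM Journal on Applied Mathematics \textbf{20}, 520--525 (1971)

\bibitem{astudillo}
Astudillo, R., Frazier, P.I.: Bayesian optimization of composite functions. In: ICML (2019)

\bibitem{bardou}
Bardou, A., Thiran, P., Begin, T.: Relaxing the additivity constraints in decentralized no-regret high-dimensional Bayesian optimization. In: ICLR (2024). arXiv:2305.19838

\bibitem{blm}
Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)

\bibitem{huang}
Huang, J., Xu, H., Guo, J., Jiang, M., Zhang, C.: Combinatorial bandit Bayesian optimization for tensor outputs. arXiv:2602.00640 (2026)

\bibitem{limathias}
Li, C.K., Mathias, R.: Extremal characterizations of the Schur complement and resulting inequalities. SIAM Review \textbf{42}, 233--246 (2000)

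\bibitem{lutkepohl}
L\"utkepohl, H.: Forecasting Aggregated Vector ARMA Processes. Springer (1987)

\bibitem{rasmussen}
Rasmussen, C.E., Williams, C.K.I.: Gaussian Processes for Machine Learning. MIT Press (2006)

\bibitem{rose}
Rose, D.E.: Forecasting aggregates of independent ARIMA processes. Journal of Econometrics \textbf{5}, 323--345 (1977)

\bibitem{srinivas}
Srinivas, N., Krause, A., Kakade, S.M., Seeger, M.: Gaussian process optimization in the bandit setting: No regret and experimental design. In: ICML (2010). arXiv:0912.3995

\bibitem{wang}
Wang, K., Wilder, B., Suen, S., Dilkina, B., Tambe, M.: Harnessing heterogeneity: Learning from decomposed feedback in Bayesian modeling. arXiv:2107.03003 (2021)

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:variance}}

\squareLemma*
\begin{proof}
Since $\kappa=Kw$, both sides expand to $c^2k(x,x)-2c\,a^\top Kw+a^\top Ka$. \qed
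\end{proof}

\varianceTheorem*
\begin{proof}
The error $f(x)-w^\top y$ is the sum over $j$ of the independent variables $g_j(x)f_j(x)-(D_jw)^\top y_j$. Applying Lemma~\ref{lem:square} first to $f$ and then to each $f_j$, we get
\begin{align*}
\sigma^2_{T,\mathrm{entire}}(x)=\Var\big(f(x)-w^\top y\big)
&=\sum\nolimits_j\Var\big(g_j(x)f_j(x)-(D_jw)^\top y_j\big)\\
&=\sum\nolimits_jg_j(x)^2\sigma_{j,T}^2(x)+\sum\nolimits_j\|D_jw-g_j(x)w_j\|_{K_j}^2 .
\end{align*}
The first sum in the last line is $\sigma^2_{T,\mathrm{decomp}}(x)$, and the second is non-negative. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:regret}}

We first prove the information gain bound, a determinant form of Lemmas 5.3 and 5.4 of \cite{srinivas}.

\gainLemma*
\begin{proof}
Put $v_t=\sigma_{j,t-1}^2(x_t)\in[0,1]$. Consider the regression of $f_j$ on its first $t-1$ samples, with test point $x_t$. Adding sample $t$ borders $K_j$ with the vector $\kappa_j$ and the corner entry $k_j(x_t,x_t)+\sigma^2$. Subtracting the earlier columns, with weights $w_j$, turns the new column into $(0,\dots,0,v_t+\sigma^2)^\top$. So sample $t$ multiplies the determinant by $v_t+\sigma^2$. By concavity of the logarithm,
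\[
2\gamma_{j,T}\ge\sum\nolimits_{t\le T}\log(1+\sigma^{-2}v_t)\ge\log(1+\sigma^{-2})\sum\nolimits_{t\le T}v_t ,
\]
which is the claim. \qed
\end{proof}

\regretTheorem*
\begin{proof}
Condition on the observations before round $t$, which determine $x_1,\dots,x_t$. Each input is a function of earlier observations, so the likelihood is proportional to
\[
\prod\nolimits_j\prod\nolimits_{i<t}\exp\big(-(y_{j,i}-f_j(x_i))^2/(2\sigma^2)\big),
\]
just as for fixed inputs. The prior also factors over $j$. Hence the $f_j$ are conditionally independent GPs with means $\mu_{j,t-1}$ and variances $\sigma^2_{j,t-1}$.

Write $b=\sqrt{\beta_t}$ and $s=\sigma_{t-1,\mathrm{decomp}}$. For each $x$, the difference $f(x)-f(x_t)$ is conditionally Gaussian. Its mean is at most $b\,(s(x_t)-s(x))$ by the choice of $x_t$. Its standard deviation is at most $s(x_t)+s(x)$ by the triangle inequality. A Gaussian exceeds its mean by more than $b$ standard deviations with probability at most $e^{-b^2/2}$, so
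\begin{equation}\label{eq:tail}
\Pr\{f(x)-f(x_t)>2b\,s(x_t)\}\le e^{-b^2/2}=\frac{6\delta}{|\X|\pi^2t^2}.
\end{equation}
These bounds sum to $\delta$ over all $x$ and $t$. Thus, with probability at least $1-\delta$,
\begin{equation}\label{eq:instant}
r_t^2\le4\beta_t\sum\nolimits_jB_j^2\sigma_{j,t-1}^2(x_t)\qquad\text{for all }t.
\end{equation}
On this event, Cauchy--Schwarz, $\beta_t\le\beta_T$ and Lemma~\ref{lem:gain} give
\begin{equation}\label{eq:sum}
R_T^2\le T\sum\nolimits_{t\le T}r_t^2\le C_1T\beta_T\sum\nolimits_jB_j^2\gamma_{j,T}
\end{equation}
for every $T$. \qed
\end{proof}

\section{Proof of Proposition \ref{prop:counter}}

\counterProposition*
\begin{proof}
Take $\X=\{0,1\}$, $k_j(x,x')=xx'$, $\sigma=1$ and $g(u)=J^{-1/2}\sum_ju_j$, so that $B_j=J^{-1/2}$. Then $f(0)=0$, and the index \eqref{eq:general} of input $0$ is always zero. The variables $Z=f(1)$ and $\eta_t=J^{-1/2}\sum_j\epsilon_{j,t}$, $t\ge1$, are independent standard Gaussians.

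If the first $n$ rounds all choose input $1$, then $\mu_{j,n}(1)=\sum_{t\le n}y_{j,t}/(n+1)$ and $\sigma_{j,n}^2(1)=1/(n+1)$. The next index of input $1$ is therefore
\[
A_n+\sqrt{\frac{J\beta'_{n+1}}{n+1}},\qquad A_n=\frac{nZ+\eta_1+\dots+\eta_n}{n+1}.
\]
For $n<J$, the square root is at least $\sqrt{2\log J}$. The variable $M=\sup_n|A_n|$ is almost surely finite by the strong law of large numbers, and its distribution does not depend on $J$. So $M<\sqrt{2\log J}$ with probability tending to $1$ as $J\to\infty$. On that event, by induction, the first $J$ rounds all choose input $1$, and $R_J=J\max(-Z,0)$.

On the other hand, $\sum_jB_j^2\gamma_{j,J}=\frac12\log(1+J)$ and $\beta_J'=O(\log J)$. The asserted bound at $T=J$ is thus $O(\sqrt J\log J)=o(J)$. The probability that $R_J$ exceeds it tends to $\Pr\{Z<0\}=1/2>\delta$. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:general}}

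We use the Gaussian concentration inequality \cite[Theorem~5.6]{blm}: if $\xi$ is a standard Gaussian vector and $F$ is $L$-Lipschitz in the Euclidean norm, then $\Pr\{F(\xi)>\E F(\xi)+bL\}\le e^{-b^2/2}$ for all $b>0$.

\generalTheorem*
\begin{proof}
The description of the posterior in the proof of Theorem~\ref{thm:regret} applies to both rules.

(i) This is the argument of \cite{wang} with the factor $J$ retained. A standard Gaussian $Z$ satisfies $\Pr\{|Z|>b\}\le e^{-b^2/2}$. By a union bound, with probability at least $1-\delta$ we have $|f_j(x)-\mu_{j,t-1}(x)|\le\sqrt{\beta_t'}\,\sigma_{j,t-1}(x)$ for all $j,x,t$. Then $f(x)$ differs from the first term of \eqref{eq:general} by at most
\[
\sqrt{\beta_t'}\sum\nolimits_jB_j\sigma_{j,t-1}(x)\le\sqrt{J\beta_t'}\,s_{t-1}(x).
\]
So $\max_xf(x)$ is at most the index of $x_t$, which is at most $f(x_t)+2\sqrt{J\beta_t'}\,s_{t-1}(x_t)$. This gives \eqref{eq:instant}, and hence \eqref{eq:sum}, with $J\beta'$ in place of $\beta$.

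(ii) Condition on the observations before round $t$, and put $b=\sqrt{\beta_t}$ and $s=s_{t-1}$. Represent the posterior as $f_j(x)=\mu_{j,t-1}(x)+\ell_j(x)^\top\xi_j$, where the $\xi_j$ are independent standard Gaussian vectors in $\R^{|\X|}$ and $\|\ell_j(x)\|=\sigma_{j,t-1}(x)$. Replacing $\xi=(\xi_1,\dots,\xi_J)$ by $\xi'$ changes $f(x)$ by at most
\[
\sum\nolimits_jB_j\sigma_{j,t-1}(x)\|\xi_j-\xi_j'\|\le s(x)\|\xi-\xi'\| .
\]
Hence $f(x)-f(x_t)$ is $(s(x_t)+s(x))$-Lipschitz in $\xi$. Its mean is at most $b\,(s(x_t)-s(x))$ by the choice of $x_t$. Gaussian concentration gives \eqref{eq:tail}, and \eqref{eq:instant} and \eqref{eq:sum} follow as before. \qed
\end{proof}

\end{document}
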